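\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{requirement}[theorem]{Requirement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\U}{\mathsf U}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Loc}{\textsf{Local}}
\newcommand{\Glo}{\textsf{Global}}
\newcommand{\para}[1]{\noindent\textbf{#1}\hspace{6pt}}

\title{How Many Weak Proxies Are Sufficient for Fairness\\ When the Audited Model Uses Them?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auditors who lack sensitive attributes often predict them with proxy models. The main theorem of Zhu et al.\ states that three weak proxies, i.i.d.\ given the attribute, determine group fairness exactly. Its derivation needs the proxies to stay independent given the audited prediction as well, which can fail when the audited model reads their inputs. We show that the theorem is false without this condition, and then extend it to proxies that are all dependent on one another and on the prediction, through interactions of order at most $r$. \emph{First}, with no independence assumption, $4r+3$ proxies are necessary and sufficient, for any number of groups. The case $r=0$ is the corrected three-proxy theorem. \emph{Second}, if the proxies are independent given the attribute alone, the exact number is $2r+1$ for $r\ge1$, attained by a closed-form reweighting. \emph{Third}, we determine the minimax error. With $N$ samples and any fixed, sufficient number of proxies sharing a transition matrix of strength $\gamma$, it is of order $\gamma^{-(4r+3)}/\sqrt N$ in the first setting and $\gamma^{-\max\{4,2r+1\}}/\sqrt N$ in the second. We also find the sharp dependence on the number of proxies for large $N$.
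\end{abstract}

\section{Introduction}

A group fairness metric compares a model's predictions across values of a sensitive attribute. When the attribute cannot be collected, auditors infer it from names, addresses or images. Treating the inferred values as true biases the audit \cite{chen19,zhu}.

Zhu et al.\ \cite{zhu} remove this bias by comparing several proxies. Their Theorem~4.6 states that three informative proxies, i.i.d.\ given the attribute $A$, give zero error at the population level. The proxies may be inaccurate, and their errors may depend on the audited prediction $f(X)$. The result rests on three-view identifiability, which also holds for independent proxies with different distributions \cite{kruskal,amr}.

However, their algorithm factorizes the law of the proxies \emph{within each predicted class}. It therefore needs independence given $(A,f(X))$, which does not follow from independence given $A$. Suppose that a lender's model reads an applicant's address and occupation, and that two proxies are built from these fields. Even if the fields are independent within each group, they are generally correlated among the approved members of a group. If the model reads the input of every proxy, then every pair can be correlated.

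This raises three questions. (1) Is independence given $A$ enough by itself? (2) If not, how many proxies does an exact audit need? (3) How many samples does it need when the proxies are weak?

Our answers depend on the \emph{interaction order} $r$, the largest number of proxies that act jointly in one term of the model. They are summarized in Table~\ref{tab}.
\begin{itemize}
\item \emph{Three proxies can be misleading.} Under the hypotheses printed in \cite{zhu}, disparities $0$ and $0.432$ can produce the same data (Proposition~\ref{prop:counter}). We characterize the interaction patterns for which such ambiguity occurs (Theorems~\ref{thm:cover} and~\ref{thm:closed}).
\item \emph{The exact number of proxies.} It is $4r+3$ in general, and $2r+1$ for $r\ge1$ under independence given $A$ (Theorem~\ref{thm:main}). The proxies need not be identically distributed.
\item \emph{The optimal error.} We prove finite-sample upper and lower bounds. For a fixed number of proxies they match up to constants at every sample size and proxy strength (Theorem~\ref{thm:rate}).
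\end{itemize}

\begin{table}[t]
\centering\small
\caption{Necessary and sufficient number of proxies. The last column is the minimax error, capped at a constant, for a fixed number of proxies with a common matrix of strength $\gamma$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Assumption & Proxies & Error\\
\midrule
Independent given $(A,f(X))$ & $3$ (known) & $\gamma^{-3}/\sqrt N$\\
No independence, order $r$ & $4r+3$ & $\gamma^{-(4r+3)}/\sqrt N$\\
Independent given $A$, order $1$ & $3$ & $\gamma^{-4}/\sqrt N$\\
Independent given $A$, order $r\ge2$ & $2r+1$ & $\gamma^{-(2r+1)}/\sqrt N$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:neg} gives the negative results, and Section~\ref{sec:pos} the algorithm and main theorems. Sections~\ref{sec:rel} and~\ref{sec:con} cover earlier work and limitations. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

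Let $X$ be the features, $Y\in[K]$ the label and $A\in[M]$ the unobserved attribute, with $K,M\ge2$. The target model $f$ takes values in $[K]$ and may be randomized. Proxy models $g_1,\dots,g_C$ output $\widetilde A=(g_1(X),\dots,g_C(X))\in[M]^C$.

\begin{definition}[Demographic parity \cite{zhu}]
With $H[a,k]=\PP(f(X)=k\mid A=a)$,
\[
\Delta^{\mathsf{DP}}=\frac1{M(M-1)K}\sum_{a,a',k}|H[a,k]-H[a',k]|.
\]
\end{definition}

Our theorems also cover equalized odds and equalized opportunity (Appendix~\ref{app:def}), and $\Delta$ denotes any of the three metrics. The \emph{stratum} $Z\in\cZ$ is $f(X)$ for demographic parity and $(f(X),Y)$ otherwise. Put
\[
Q_{a,z}(x)=\PP(A=a,Z=z,\widetilde A=x),\qquad w(a,z)=\sum_xQ_{a,z}(x),\qquad Q_z=\sum_aQ_{a,z}.
\]
We assume $w(a,z)>0$. The metric is a function of $w$. The auditor has $N$ independent samples of $(Z,\widetilde A)$, so the \emph{observed law} is $(Q_z)_z$. Every joint law of $(A,Z,\widetilde A)$ can occur, since $X$ may list the prediction and the proxy outputs.

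\para{Transition Matrices.}
A stochastic $M\times M$ matrix $T$ is \emph{informative} if it is nonsingular and
\begin{itemize}
\item for $M=2$, $T[1,2]+T[2,1]<1$;
\item for $M\ge3$, $T[a,a]>T[a,b]$ whenever $b\ne a$.
\end{itemize}
This is Requirement~4.2 of \cite{zhu}, less one alternative that does not determine the group labels when $M\ge3$ (Appendix~\ref{app:def}). Given matrices $T^1,\dots,T^C$, we write $t^c_a$ for row $a$ of $T^c$, and $P_a=\bigotimes_ct^c_a$.

\para{Interaction Order.}
Let $\cF$ be a nonempty family of subsets of $[C]$ that is closed under taking subsets. A function on $[M]^C$ has \emph{pattern} $\cF$ if it is a sum of functions, each depending only on the coordinates in one member of $\cF$. It has \emph{order} $r$ if this holds for $\cF=\{S:|S|\le r\}$. Thus ``order $r$'' always means ``order at most $r$''.

Suppose that the proxies are independent given $A$, with transition matrices $T^c$. Then $Q_{a,z}=h_{a,z}P_a$, where on the support of $P_a$
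\[
h_{a,z}(x)=\PP(A=a)\,\PP(Z=z\mid A=a,\widetilde A=x).
\]
We say that \emph{the response has pattern $\cF$} if every $h_{a,z}$ can be chosen with that pattern.

\para{Examples.}
Let $X=(X_0,X_1,\dots,X_C)$ consist of blocks that are independent given $A$, and let $g_c$ read only $X_c$. The conditional mean of a function of $(X_0,X_S)$ given $(A,\widetilde A)$ depends only on $(A,\widetilde A_S)$. Hence, for $Z=f(X)$, the response has order $1$ when the class probabilities are additive over blocks. It has order $r$ for a decision tree in which each path reads at most $r$ of $X_1,\dots,X_C$, and for a random draw from any forest of such trees. All of these models may use every block.

\section{Three Proxies Can Be Misleading}\label{sec:neg}

We first show that Theorem~4.6 of \cite{zhu} does not hold as printed.

\begin{proposition}\label{prop:counter}
For $M=K=2$ and $C=3$, there are two models with the same observed law, one with $\Delta^{\mathsf{DP}}=0$ and one with $\Delta^{\mathsf{DP}}=0.432$. In both, the proxies are i.i.d.\ given $A$ with accuracy $0.7$, and their transition matrices conditional on $f(X)=k$ are informative for each $k$.
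\end{proposition}

Any estimator is therefore wrong by at least $0.216$ on one of the two models, even with unlimited data. The next result identifies a general obstruction.

\begin{theorem}[Covering Obstruction]\label{thm:cover}
Suppose that two members of $\cF$ have union $[C]$. Fix any positive prior on $A$ and any transition matrices with positive entries. There are two models with this prior and these matrices, with proxies independent given $A$ and response of pattern $\cF$, that have the same observed law. One has $\Delta=0$ and the other has $\Delta>0$.
\end{theorem}

The reason is that a hybrid law, resembling group $2$ on one set and group $1$ on its complement, can be attributed to either group.

\para{Guidelines for Practitioners.}
Independence given $A$ does not certify an audit. If the response is unrestricted, Theorem~\ref{thm:cover} rules out zero error for every finite $C$. An exact audit needs some limit on how the target model combines the proxies.

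\section{Enough Weak Proxies Suffice}\label{sec:pos}

\subsection{Proposed Algorithm}

The covering obstruction turns out to be the only one. For a signed measure $R$ on $[M]^C$ and a word $\omega\in[M]^C$, define
\[
R^\sharp(\omega)=\sum_xR(x)\prod_c(T^c)^{-1}[x_c,\omega_c],
\qquad\text{so that}\qquad
R=\sum_\omega R^\sharp(\omega)\bigotimes_ct^c_{\omega_c}.
\]

\begin{theorem}[Closed-form Recovery]\label{thm:closed}
Let $C\ge3$ informative proxies be independent given $A$, and let the response have pattern $\cF$. Suppose that no two members of $\cF$, equal or distinct, have union $[C]$. Then the observed law determines all $T^c$ and all $Q_{a,z}$, and
\[
w(a,z)=\sum_{\omega\in\mathcal B_a}Q_z^\sharp(\omega),
\qquad\text{where }\mathcal B_a=\{\omega:\{c:\omega_c\ne a\}\in\cF\}.
\]
\end{theorem}

\para{Insights.}
Inverting the transition matrices sends $P_a$ to a point mass at $(a,\dots,a)$. A response of order $r$ spreads this mass, with signs, over words at Hamming distance at most $r$. Recovering the groups is then the decoding of a repetition code. Majority vote does this exactly, provided it is applied \emph{after} the inversion.

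\para{Algorithm 1 (invert, then vote).} The input is an order $r\ge1$ and samples $(z_n,\tilde a_n)$ with $C\ge2r+1$.
\begin{enumerate}
\item Estimate the matrices $T^c$ from the whole sample, without splitting by stratum. Any consistent three-view estimator can be used. The one we analyze is in Appendix~\ref{app:upper}.
\item For a group $a$ and proxy outputs $x$, put $y_c=(\widehat T^c)^{-1}[x_c,a]$ and
\[
\psi_a(x)=\binom C{2r+1}^{-1}\sum_{|S|=2r+1}\ \sum_{J\subseteq S,\ |J|>r}\ \prod_{c\in J}y_c\prod_{c\in S\setminus J}(1-y_c).
\]
\item Clip $\frac1N\sum_n\mathbf 1(z_n=z)\psi_a(\tilde a_n)$ to $[0,1]$ to obtain $\widehat w(a,z)$. Output the metric of $\widehat w$.
\end{enumerate}

\para{Case Study.}
For $r=1$ and $C=3$, the weight is $y_1y_2+y_1y_3+y_2y_3-2y_1y_2y_3$. Take binary proxies with accuracy $0.7$ in both groups. A record with $3,2,1,0$ votes for $a$ then receives weight $-\frac{49}{32},\frac{161}{32},-\frac{129}{32},\frac{81}{32}$, respectively. These weights have mean one in group $a$ and zero in the other group, even after conditioning on any single proxy.

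\subsection{Requirements of Proxy Models}

We need just one of the following two requirements. Their names refer to the local and global transition matrices of \cite{zhu}.

\begin{requirement}[$\Loc(r)$]
For each stratum $z$, there are informative matrices $T^1_z,\dots,T^C_z$ and functions $h_{a,z}$ of order $r$, all unknown, such that
\begin{equation}\label{eq:model}
Q_{a,z}(x)=h_{a,z}(x)\prod_cT^c_z[a,x_c].
\end{equation}
\end{requirement}

\begin{requirement}[$\Glo(r)$]
The proxies are informative and independent given $A$, and the response has order $r$.
\end{requirement}

$\Loc(0)$ is independence given $(A,Z)$, the condition that the algorithm of \cite{zhu} uses. For $r\ge1$, $\Loc(r)$ allows every pair of proxies to be dependent, both given $A$ and given $(A,Z)$. The matrices in \eqref{eq:model} then describe a reference population from which the stratum was selected with weights $h_{a,z}$. The auditor need not see that population. Under $\Glo(r)$ the auditor does see it, by pooling the strata. In particular, $\Glo(r)$ implies $\Loc(r)$.

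\subsection{Theoretical Guarantee}

\begin{theorem}[Exact Number of Proxies]\label{thm:main}
Let $C^\star=4r+3$ under $\Loc(r)$ with $r\ge0$, and $C^\star=2r+1$ under $\Glo(r)$ with $r\ge1$. For all $M,K\ge2$:
\begin{enumerate}
\item If $C\ge C^\star$, the observed law determines the joint law of $(A,Z,\widetilde A)$. Hence any exact fit of the model returns $\Delta$ with zero error. Under $\Glo(r)$, so does Algorithm~1 run on the observed law.
\item If $C<C^\star$, there are two models that satisfy the requirement and have the same observed law, one with $\Delta=0$ and one with $\Delta>0$. This holds even if the matrices do not depend on the proxy.
\end{enumerate}
\end{theorem}

We now turn to finite samples. As in \cite{zhu}, let the proxies share a matrix, so that $T^c_z=T_z$. Fix $0<\beta\le1/(2M|\cZ|)$ and $0<\gamma\le1/4$. A model is \emph{$(\gamma,\beta)$-regular} if, for all $a$ and $z$:
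\begin{itemize}
\item the least singular value of $T_z$ is at least $\gamma$;
\item $w(a,z)\ge\beta$, and $h_{a,z}\le1/\beta$ on the support of $T_z[a,\cdot]^{\otimes C}$;
\item when $M\ge3$, $T_z[a,a]-T_z[a,b]\ge\beta\operatorname{diam}(T_z)$ for $b\ne a$, where $\operatorname{diam}$ is the largest $\ell_\infty$ distance between two rows.
\end{itemize}
The parameter $\gamma$ measures strength. For $M=2$, the least singular value is within a factor $\sqrt2$ of $1-T_z[1,2]-T_z[2,1]$. The last condition is unchanged when uniform noise is mixed into the proxies, so it permits arbitrarily weak ones.

Let $\mathfrak R=\inf_{\widehat\Delta}\sup\EE|\widehat\Delta-\Delta|$, with the supremum over regular models that satisfy the given requirement. Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $M,K,r,\beta$.

\begin{theorem}[Minimax Error]\label{thm:rate}
Let $C\ge C^\star$ and $\rho=\sqrt{1+1/(C\gamma^2)}$. Define
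\[
\Gamma=\begin{cases}
\rho^{4r+3}&\text{under }\Loc(r),\ r\ge0,\\
\rho^3\,\bigl(1+1/(C\gamma)\bigr)&\text{under }\Glo(1),\\
\rho^{2r+1}&\text{under }\Glo(r),\ r\ge2.
\end{cases}
\]
Let $\epsilon_0=1$ if $r=0$, and $\epsilon_0=(1+C\gamma)^{-(2r+1)}$ otherwise. For every $N\ge1$,
\[
\min\{\epsilon_0,\Gamma/\sqrt N\}\ \lesssim\ \mathfrak R\ \lesssim\ \min\{1,\Gamma/\sqrt N\}.
\]
The upper bound is attained by Algorithm~1 under $\Glo(r)$, and by fitting moments of degree at most $4r+3$ under $\Loc(r)$.
\end{theorem}

The bounds match for all $N$ when $r=0$ or $C\gamma$ is bounded, which includes every fixed $C$. They match for all $C$ once $N\ge(\Gamma/\epsilon_0)^2$. The extra factor under $\Glo(1)$ arises because the response amplifies the error in $\widehat T$. For $r\ge2$, that effect is no larger than the sampling noise of the weights.

\subsection{Guidelines for Practitioners}

\para{Choosing Proxies.}
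Count how many proxy inputs the target model can combine in one term. Three proxies cover additive models, and trees of depth $r$ call for $2r+1$. For equalized odds and opportunity, the order is that of the pair $(f(X),Y)$.

\para{Choosing Data.}
Estimate the matrices on a population in which the proxies are independent given $A$, if one is available. For $r\ge1$ this at least halves the number of proxies and lowers the exponent in the error.

\para{Adding Noise for Privacy.}
With three proxies, error $\epsilon$ takes on the order of $\gamma^{-6}\epsilon^{-2}$ samples under $\Loc(0)$ and $\gamma^{-8}\epsilon^{-2}$ under $\Glo(1)$. Weakening the proxies is therefore expensive. With $C\ge\gamma^{-2}$ proxies, the cost is only a constant factor.

\section{Related Work}\label{sec:rel}

\para{Fairness with Missing Attributes.}
The closest work is \cite{zhu}, whose problem and metrics we adopt. Chen et al.\ \cite{chen19} analyze the bias of imputation. Kallus et al.\ \cite{kmz} show that disparities are generally only partially identified, even when the joint law of proxy and attribute is known. Proposition~\ref{prop:counter} is an instance of their phenomenon that meets the requirements of \cite{zhu}. Other guarantees use calibrated probabilistic proxies \cite{elzayn,kurbucz}, which we do not assume.

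\para{Latent Class Models.}
Identification under $\Loc(0)$ is classical \cite{kruskal,amr}, and we claim no novelty for it. Finite-sample guarantees under independence appear in \cite{anand}, and recently for calibration error in \cite{hanada}. Work on unknown dependence uses sparse graphs \cite{varma,chen21} or block structure \cite{leegu}. Our condition is of a different kind: it bounds the order of the interactions and allows all of them to be present. Such expansions around a product law go back to Bahadur \cite{bahadur}. Steinhardt and Liang \cite{sl} estimate risk from three independent views when the loss splits over the views and each part can be evaluated. Our case $r=1$ needs only the final prediction. We know of no earlier statement of Theorems~\ref{thm:main} and~\ref{thm:rate} for $r\ge1$.

\para{Techniques.}
Inverse-matrix weights are standard for noisy labels \cite{natarajan}. Products of centered variables are used to cancel the effects of invalid instruments and proxies in \cite{sun,yu}, where some of the candidates are assumed valid. For two groups and a common matrix, the symmetrized form of our $4r+3$ upper bound is the classical uniqueness of generalized additive decompositions of binary forms \cite{ik}, or of confluent Prony systems \cite{by}. For $M$ groups, that one-dimensional route needs $2M(r+1)-1$ proxies. Our argument removes the dependence on $M$ and allows unequal matrices. The rate proofs use U-statistics \cite{hoeffding}, a two-point case of Kergin interpolation \cite{kergin}, and moment comparison in the style of Wu and Yang \cite{wy}.

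\section{Conclusions and Discussions}\label{sec:con}

The three-proxy theorem is the order-zero case of a general result. Weak proxies still determine fairness when the audited model uses all of them, and the interaction order fixes both how many are needed and how fast the error decays.

Our results are theoretical, and we ran no experiments. The auditor must know a bound on the order. Thresholded linear scores need not have low order, and we do not settle that class. The rates assume a common matrix, and for $r\ge1$ they leave a gap when $C\gamma$ is large and $N$ is small. Finally, the moment fits are nonconvex, and we have not analyzed their running time.

\appendix
\section*{Ethics Statement}
Our estimators target aggregate disparities. Their weights can be negative and should not be read as anyone's probability of belonging to a group. A small estimated disparity is evidence of fairness only when the stated requirements are credible.

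\section*{Appendix}
Appendix~\ref{app:def} gives the remaining definitions. Appendix~\ref{app:id} proves the identification results. Appendix~\ref{app:upper} proves the error upper bounds. Appendix~\ref{app:lower} proves the lower bounds and the necessity of $4r+3$ proxies.

\section{More Definitions and Assumptions}\label{app:def}

Let $H[a,k,y]=\PP(f(X)=k\mid Y=y,A=a)$. Equalized odds is the average of $|H[a,k,y]-H[a',k,y]|$ over $a\ne a'$ and all $k,y$. Equalized opportunity is the same average with $k=y=1$. Each entry of $H$ is one entry of $w$ divided by a sum of $K$ entries that includes it. Thus, if $w\ge\beta$ and $\widehat w\ge0$, and we set $0/0=0$, then
\begin{equation}\label{eq:lip}
|\Delta(\widehat w)-\Delta(w)|\lesssim\|\widehat w-w\|_\infty .
\end{equation}

For $k=1,2$, let $z_k=k$ for demographic parity and $z_k=(k,1)$ otherwise.

\begin{lemma}\label{lem:gap}
If $w(a,z)$ does not depend on $z$, then $\Delta=0$. Add $\epsilon$ to $w(1,z_1)$ and subtract it from $w(2,z_1)$, with or without the opposite changes at $z_2$, keeping all entries positive. Then $\Delta\gtrsim|\epsilon|$.
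\end{lemma}
\begin{proof}
Initially every entry of $H$ is $1/K$. The entries for groups $1$ and $2$ at $z_1$ then move in opposite directions, each by at least $|\epsilon|(K-1)/K$.
\end{proof}

\para{On Informativeness.}
In place of $T_k[a,a]>T_k[a,b]$, \cite{zhu} also allows $T_k[a,a]>\PP(g_c(X)=a\mid f(X)=k)$. For $M=2$ this is equivalent to our condition. For $M=3$ it is too weak. Let $T$ be the nonsingular circulant matrix with first row $(0.45,0.45,0.1)$. Give every stratum this matrix and the same nonuniform prior close to uniform, so that $\Delta=0$. One cyclic shift of the rows also has diagonal $0.45$. Applying this relabeling of the groups in a single stratum preserves the condition and the observed law, but makes $\Delta^{\mathsf{DP}}$ positive.

\section{Proofs of Identification}\label{app:id}

\subsection{Proof of Proposition~\ref{prop:counter}}
Let $P_a$ be the law of three independent votes, each equal to $a$ with probability $0.7$. Let $m(x)=\min\{P_1(x),P_2(x)\}$. Its total mass is $2(0.3^3+3\cdot0.3^2\cdot0.7)=0.432$. Consider
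\[
Q_{a,k}=\tfrac14P_a\qquad\text{and}\qquad Q'_{a,k}=\tfrac14\bigl(P_a+(-1)^{a+k}m\bigr).
\]
Both are nonnegative. Their sums over $k$ equal $P_a/2$, so the proxies are i.i.d.\ given $A$. Their sums over $a$ agree, so the observed laws agree. The first has disparity $0$. The second has $H[1,1]=0.716$ and $H[2,1]=0.284$.

The measure $m$ is invariant under flipping all votes, so each of its one-coordinate marginals is $(0.216,0.216)$. The local transition matrices of the second model therefore have diagonal entries $(0.7\pm0.216)/(1\pm0.432)>1/2$. Those of the first have diagonal $0.7$. All are informative. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}
Since $\cF$ is closed under subsets, it contains a set $S$ and its complement. Let $R$ be the product law with factor $t^c_2$ for $c\in S$ and $t^c_1$ for $c\notin S$. Then $R/P_1$ depends only on $x_S$, and $R/P_2$ only on the other coordinates.

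The first model is $Q_{a,z}=\PP(A=a)P_a/|\cZ|$. For the second, add $\epsilon R$ to $Q_{1,z_1}$ and $Q_{2,z_2}$, and subtract it from $Q_{2,z_1}$ and $Q_{1,z_2}$. For small $\epsilon>0$ the measures stay positive, and the response has pattern $\cF$. The sums over $z$ and over $a$ are unchanged. Lemma~\ref{lem:gap} finishes the proof. \qed

\subsection{Sufficiency of $4r+3$ Proxies}\label{app:unique}

Let $\lambda^c_1,\dots,\lambda^c_M$ be the linear functionals dual to the rows of $T^c$, so that $\lambda^c_b(t^c_a)=\mathbf 1(a=b)$. We view measures on $[M]^C$ as tensors. To \emph{contract} a coordinate is to apply a linear functional to that tensor factor. An \emph{$a$-support} of $R$ is a set $\{c:\omega_c\ne a\}$ with $R^\sharp(\omega)\ne0$.

\begin{lemma}\label{lem:word}
\begin{enumerate}
\item[(i)] If $h$ has pattern $\cF$, every $a$-support of $hP_a$ belongs to $\cF$.
\item[(ii)] If $h$ has order $r$, then $hP_a$ is annihilated by any contraction that uses functionals $\lambda^c_{b_c}$ with $b_c\ne a$ in at least $r+1$ coordinates.
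\item[(iii)] Let $S$ be an inclusion-maximal $a$-support of $R\ne0$, given by the word $\omega$. Contracting each $c\in S$ with $\lambda^c_{\omega_c}$ turns $R$ into $R^\sharp(\omega)\bigotimes_{c\notin S}t^c_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $h$ depends only on $x_S$, then $hP_a$ has the tensor factor $t^c_a$ at every $c\notin S$. This gives (i) and (ii) by linearity. For (iii), a word that agrees with $\omega$ on $S$ differs from $a$ throughout $S$. If its coefficient is nonzero, maximality forces it to equal $\omega$.
\end{proof}

Let $C\ge4r+3$. Fix a stratum, and suppose that it has two representations of the form \eqref{eq:model},
\begin{equation}\label{eq:two}
\sum_aR_a=\sum_bR'_b,\qquad R_a=h_aP_a\ne0,\quad R'_b=h'_bP'_b\ne0.
\end{equation}
Primes refer to the second representation. We show that $R_a=R'_a$ for every $a$.

\para{Step 1: Most rows agree.}
Fix $a$ and a maximal $a$-support $S$ of $R_a$, so that $|S|\le r$. Let $N_c=\{b:\lambda'^c_b(t^c_a)\ne0\}$, which is nonempty. Call a pair of coordinates $\{c,d\}$ \emph{split} if there are $b\in N_c$ and $b'\in N_d$ with $b\ne b'$. A pair fails to be split only when $N_c$ and $N_d$ are the same singleton.

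Suppose that there are $r+1$ disjoint split pairs outside $S$. Contract $S$ as in Lemma~\ref{lem:word}(iii), and each pair with its functionals $\lambda'^c_b,\lambda'^d_{b'}$. Contract the remaining coordinates with $\lambda^c_a$. There are at least $C-r-2(r+1)\ge r+1$ of these. By Lemma~\ref{lem:word}(ii), the pairs annihilate every primed term, and the remaining coordinates annihilate every $R_{a'}$ with $a'\ne a$. By (iii), $R_a$ is sent to a nonzero number. This contradicts \eqref{eq:two}.

A maximal collection of disjoint split pairs outside $S$ therefore leaves at least $C-3r\ge r+3$ coordinates outside $S$ unused. These share a singleton $N_c=\{b\}$. As rows sum to one, $N_c=\{b\}$ is equivalent to $t^c_a=t'^c_b$. Let $E=\{c:t^c_a\ne t'^c_b\}$. Each coordinate in $E$ forms a split pair with each unused coordinate. Hence
\begin{equation}\label{eq:E}
|E\setminus S|\le r,\qquad\text{and so}\qquad|E\cup S|\le2r<C/2.
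\end{equation}

Thus $t^c_a=t'^c_b$ for a strict majority of coordinates. The rows of each matrix are distinct, so $b$ does not depend on the choice of $S$, and $a\mapsto b$ is a permutation. If $M\ge3$, the common row has its unique maximum at both $a$ and $b$, so $b=a$. If $M=2$ and the permutation were the swap, the two majorities would share a coordinate at which $\det T'^c=-\det T^c$. Both determinants are positive, so again $b=a$.

\para{Step 2: The measures agree.}
By symmetry, \eqref{eq:E} also holds, with the same $E$, for every maximal $a$-support $S'$ of $R'_a$ taken in the primed bases. Each primed basis tensor that occurs in $R'_a$ has the factor $t'^c_a=t^c_a$ outside $E\cup S'$, for some such $S'$. Consequently every $a$-support of $R=R_a-R'_a$, in the unprimed bases, lies in a set that contains $E$ and has size at most $2r$.

Suppose that $R\ne0$. Take a maximal $a$-support $S_0$ of $R$, and a set $J\supseteq S_0\cup E$ with $|J|\le2r$. Contract $S_0$ as in Lemma~\ref{lem:word}(iii). Contract $r+1$ coordinates outside $J$ with $\lambda'^c_a$, which equals one on $t^c_a$ there. Contract all the others, at least $r+1$ in number, with $\lambda^c_a$. This annihilates $R_{a'}$ and $R'_{a'}$ for all $a'\ne a$, but not $R$, contradicting \eqref{eq:two}. Hence $R_a=R'_a$. \qed

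When $r=0$, \eqref{eq:E} gives $E=\emptyset$, so the matrices are determined too.

\subsection{Proof of Theorem~\ref{thm:closed} and the Global Part of Theorem~\ref{thm:main}}
The law of $\widetilde A$ is $\sum_a\PP(A=a)P_a$. By the case $r=0$ just proved, it determines the matrices $T^c$. Lemma~\ref{lem:word}(i) shows that $Q_{a,z}^\sharp$ is supported on $\mathcal B_a$. For $a\ne a'$ and any word $\omega$, the sets $\{c:\omega_c\ne a\}$ and $\{c:\omega_c\ne a'\}$ cover $[C]$. Hence the sets $\mathcal B_a$ are disjoint, and $Q^\sharp_{a,z}$ is the restriction of $Q^\sharp_z$ to $\mathcal B_a$. Each basis tensor has mass one, which gives the formula for $w$.

For order $r\ge1$, the covering condition of Theorem~\ref{thm:closed} is $C\ge2r+1$. If $C=2r+1$, then $\mathcal B_a$ consists of the words with a majority of letters $a$. The rows of $(T^c)^{-1}$ sum to one, so with the true matrices
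\[
\psi_a(x)=\sum_{\omega\in\mathcal B_a}\prod_c(T^c)^{-1}[x_c,\omega_c],
\]
and Algorithm~1 is exact. For larger $C$, each subset of $2r+1$ proxies satisfies $\Glo(r)$, so the average over subsets is exact. For $C\le2r$, apply Theorem~\ref{thm:cover} with a common positive informative matrix. \qed

\section{Proof of the Upper Bounds in Theorem~\ref{thm:rate}}\label{app:upper}

\subsection{Polynomial Statistics}

Polynomials in this section are defined on the hyperplane $\{u\in\mathbb R^M:\sum_iu_i=1\}$, and $e_i$ denotes a unit vector. For a product $\phi=\ell_1\cdots\ell_j$ of $j\le C$ affine functions, let $\U\phi(x)$ be the average of $\prod_i\ell_i(e_{x_{c_i}})$ over distinct $c_1,\dots,c_j$. Write $\EE_t$ for expectation under $t^{\otimes C}$. Then $\U\phi$ is symmetric, and $\EE_t\U\phi=\phi(t)$ for every probability vector $t$. These two properties determine $\U\phi$, since the multinomial probabilities are linearly independent functions of $t$. So $\U$ extends linearly to all polynomials of degree at most $C$.

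For a nonsingular $T$ with rows $t_a$ and dual functionals $\lambda_a$, let $\|\phi\|_T$ be the maximum of $|\phi|$ on the simplex spanned by the rows. Call $\phi$ \emph{flat at $t$} if its derivatives of orders $1,\dots,r$ vanish there.

\begin{lemma}\label{lem:U}
Let $\phi$ have degree at most $D\le\min\{C,4r+3\}$.
\begin{enumerate}
\item[(i)] If $h$ has order $r$ and $\phi$ is flat at $t$, then $\EE_t[h\,\U\phi]=\phi(t)\,\EE_th$.
\item[(ii)] If $T$ has least singular value at least $\gamma$, then $\EE_{t_a}(\U\phi)^2\lesssim\rho^{2D}\|\phi\|_T^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The polynomial $\phi-\phi(t)$ is a combination of products of at least $r+1$ affine functions that vanish at $t$. Multiply a term of the corresponding statistic by a function of at most $r$ coordinates. An independent factor with mean zero remains.

(ii) The functions $\lambda_b$, $b\ne a$, are affine coordinates centered at $t_a$, and they map the simplex to the standard one. By equivalence of norms, the coefficients of $\phi$ in these coordinates are $O(\|\phi\|_T)$. Each $\lambda_b(e_{x_c})=T^{-1}[x_c,b]$ has mean zero and modulus at most $1/\gamma$. For a monomial of degree $j$, terms with different index sets are orthogonal. Its statistic therefore has second moment at most $\gamma^{-2j}/\binom Cj\lesssim\rho^{2j}$.
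\end{proof}

Let $L_z\phi=\EE[\mathbf 1(Z=z)\,\U\phi(\widetilde A)]$, let $\widehat L_z\phi$ be its sample version, and put
\[
\eta_{z,D}=\sup_{\phi\ne0,\ \deg\phi\le D}\frac{|\widehat L_z\phi-L_z\phi|}{\|\phi\|_{T_z}}.
\]
Expand $\phi$ in the monomials of the preceding proof. Since $h_{a,z}\le1/\beta$, Lemma~\ref{lem:U}(ii) bounds the variance of $\widehat L_z$ on each monomial by $O(\rho^{2D}/N)$. There are $O(1)$ monomials, so
\begin{equation}\label{eq:eta}
\EE\,\eta_{z,D}\lesssim\rho^D/\sqrt N.
\end{equation}

\subsection{Stability}

A \emph{candidate} for one stratum consists of an informative matrix $T$ and functions $h_a$ of order $r$. We require that they meet the regularity conditions and that the measures $h_at_a^{\otimes C}$ are nonnegative, with masses $w_a\in[\beta,1]$. The candidate's functional is $L\phi=\sum_a\EE_{t_a}[h_a\U\phi]$. By Lemma~\ref{lem:U}(i), $L\phi=\sum_aw_a\phi(t_a)$ whenever $\phi$ is flat at every row.

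\begin{lemma}\label{lem:stable}
Let $C\ge4r+3$. There is $\eta_0=\eta_0(M,r,\beta)>0$ with the following property. Suppose that $\eta\le\eta_0$ and that two candidates satisfy
\begin{equation}\label{eq:close}
|L\phi-L'\phi|\le\eta\,(\|\phi\|_T+\|\phi\|_{T'})\qquad\text{whenever }\deg\phi\le4r+3.
\end{equation}
Then $|w_a-w'_a|\lesssim\eta$ for all $a$. If $r=0$, then also $\|\lambda'_a-\lambda_a\|_T\lesssim\eta$.
\end{lemma}

\begin{proof}
Let $V=T'T^{-1}$, so that $V[b,a]=\lambda_a(t'_b)$ and $V^{-1}[a,b]=\lambda'_b(t_a)$. The rows of $V$ sum to one.

\emph{Step 1: $V$ is close to the identity.}
Let $F$ be the Taylor polynomial of degree $r$ of $(y_1y_2y_3)^{-(r+1)}$ at $(1,1,1)$. For an entry $v=V[b,a]\notin\{0,1\}$, define
\[
\ell_1=\lambda'_b,\qquad\ell_2=\frac{\lambda_a}v,\qquad\ell_3=\frac{\lambda_a-1}{v-1},\qquad
\phi=(\ell_1\ell_2\ell_3)^{r+1}F(\ell_1,\ell_2,\ell_3).
\]
This polynomial has degree at most $4r+3$. It is flat at $t'_b$ with value one. At every other row of $T'$, and at every row of $T$, some $\ell_i$ vanishes, so $\phi$ is flat there with value zero. Hence \eqref{eq:close} gives
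\begin{equation}\label{eq:iso}
\beta\le w'_b\le\eta\,(\|\phi\|_T+\|\phi\|_{T'}).
\end{equation}

Let $\Lambda$ be the largest modulus of an entry of $V$ or $V^{-1}$, and suppose that $\Lambda\ge2$. By symmetry we may take $|v|=\Lambda$. On the simplex of $T'$, all $|\ell_i|\le3$. On the simplex of $T$, we have $|\ell_1|\le\Lambda$, $|\ell_2|\le1/\Lambda$ and $|\ell_3|\le2/\Lambda$, so $|\phi|\lesssim\Lambda^{-(r+1)}\Lambda^r$. Both norms in \eqref{eq:iso} are $O(1)$, which is impossible for small $\eta_0$. Thus $\Lambda<2$.

Fix a small $\delta>0$ depending only on $M$ and $\beta$. If $v$ is at distance at least $\delta$ from $\{0,1\}$, both norms in \eqref{eq:iso} are bounded in terms of $\delta$ and $r$. After decreasing $\eta_0$, every entry of $V$ is therefore within $\delta$ of $0$ or $1$. Round $V$ to a $0/1$ matrix $V_0$. For small $\delta$, each row of $V_0$ is a unit vector, and $V_0$ is invertible because $V^{-1}$ is bounded. So $V_0$ is a permutation matrix.

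If $M=2$, then $\det V>0$ forces $V_0=I$. If $M\ge3$ and $V_0[b,a]=1$, then
\[
\|t'_b-t_a\|_\infty=\Bigl\|\sum_{a'\ne a}V[b,a'](t_{a'}-t_a)\Bigr\|_\infty\le M\delta\operatorname{diam}(T).
\]
When $2M\delta<\beta$, regularity puts the maximum of $t'_b$ at $a$, so $b=a$. In both cases $V_0=I$. For small $\delta$, the entries of $V-I$ and $V^{-1}-I$ then have modulus at most $1/2$.

\emph{Step 2: Comparing masses.}
Fix $a$. The map $(\lambda_a,\lambda'_a)$ sends $t_a$ and $t'_a$ to two points of $[1/2,3/2]^2$. We construct a polynomial $G$ of degree at most $2r+1$, with bounded coefficients, that matches $\Phi(y,y')=(yy')^{-(r+1)}$ through order $r$ at both points.

Choose orthonormal affine coordinates $(s,u)$ in which the points are $(0,0)$ and $(s_0,0)$. For $0\le j\le r$, let $G_j(s)$ be the Hermite interpolant of $\partial_u^j\Phi(s,0)/j!$ at $0$ and $s_0$, each with multiplicity $r+1-j$. The multiplicities add if $s_0=0$. Then $G=\sum_ju^jG_j(s)$ has the required degree and derivatives. The Newton coefficients of $G_j$ are divided differences, which are bounded by derivatives of $\Phi$ on the segment between the points. So the coefficients of $G$ are $O(1)$, however small $s_0$ is.

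Now take $\phi=(\lambda_a\lambda'_a)^{r+1}G(\lambda_a,\lambda'_a)$, of degree at most $4r+3$. It is flat at every row of both matrices. Its value is one at $t_a$ and $t'_a$, and zero at the other rows. Its two norms are $O(1)$ because $\Lambda<2$. By \eqref{eq:close}, $|w_a-w'_a|\lesssim\eta$.

\emph{Step 3: The case $r=0$.}
Apply \eqref{eq:close} to $\phi=\lambda_b\lambda'_a(\lambda'_a-1)$. With $v=\lambda'_a(t_b)$, this gives $\beta|v(v-1)|\lesssim\eta$. Since $v$ is within $1/2$ of $\lambda_a(t_b)\in\{0,1\}$, we get $|v-\lambda_a(t_b)|\lesssim\eta$ for every $b$. The maximum modulus of an affine function on a simplex is attained at a vertex, which proves the last claim.
\end{proof}

\subsection{The Local Estimator}

In each stratum, choose a candidate $(T',h')$ that minimizes, to within $1/N$,
\begin{equation}\label{eq:fit}
\sup_{\phi\ne0,\ \deg\phi\le4r+3}|\widehat L_z\phi-L'\phi|\,/\,\|\phi\|_{T'},
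\end{equation}
and let $\widehat w(\cdot,z)$ be its masses. The truth is a candidate, so \eqref{eq:close} holds with $\eta=\eta_{z,4r+3}+1/N$. If $\eta\le\eta_0$, Lemma~\ref{lem:stable} gives $|\widehat w(a,z)-w(a,z)|\lesssim\eta$. Otherwise this error is at most $1\le\eta/\eta_0$. Now \eqref{eq:eta} and \eqref{eq:lip} give $\EE|\widehat\Delta-\Delta|\lesssim\rho^{4r+3}/\sqrt N$. The error is also at most one. \qed

\subsection{The Global Estimator}

In Step~1 of Algorithm~1, apply \eqref{eq:fit} with order $0$ to the pooled sample, treated as one stratum. This gives $\widehat T$, its dual functionals $\widehat\lambda_a$, and a random $\eta$ with $\EE\eta\lesssim\rho^3/\sqrt N$. As above, the event $\eta>\eta_0$ contributes $O(\EE\eta)$ to the risk. Off that event, Lemma~\ref{lem:stable} gives $\|\widehat\lambda_a-\lambda_a\|_T\lesssim\eta$.

Let $B(y)=\sum_{j>r}\binom{2r+1}jy^j(1-y)^{2r+1-j}$, so that $\psi_a=\U B(\widehat\lambda_a)$. The polynomial $B$ is divisible by $y^{r+1}$, and $1-B$ by $(1-y)^{r+1}$. Lemma~\ref{lem:U}(i) therefore gives $L_zB(\lambda_a)=w(a,z)$. Put $\zeta=B(\widehat\lambda_a)-B(\lambda_a)$. Then $\|\zeta\|_T\lesssim\eta$ and $\|B(\widehat\lambda_a)\|_T\lesssim1$, so
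\[
|\widehat w(a,z)-w(a,z)|\lesssim\eta_{z,2r+1}+|L_z\zeta|.
\]
Let $\zeta_b$ be the Taylor polynomial of $\zeta$ of degree $r$ at $t_b$. It satisfies $\|\zeta_b\|_T\lesssim\eta$. By Lemma~\ref{lem:U}(i), $L_z\zeta=\sum_b\EE_{t_b}[h_{b,z}\U\zeta_b]$. Since $0\le h_{b,z}\le1$ on the support, Lemma~\ref{lem:U}(ii) gives $|L_z\zeta|\lesssim\rho^r\eta$. For $r\ge2$ we have $r+3\le2r+1$, and the claimed bound follows from \eqref{eq:eta} and \eqref{eq:lip}.

For $r=1$, write $h_{b,z}(x)=\sum_ch_c(x_c)$. The support is a product set, so the oscillations of the $h_c$ on it sum to the oscillation of $h_{b,z}$, which is at most one. For $b'\ne b$,
\[
\bigl|\EE_{t_b}[h_{b,z}\U\lambda_{b'}]\bigr|=\frac1C\Bigl|\sum_c\operatorname{Cov}_{t_b}\bigl(h_c(x_c),\lambda_{b'}(e_{x_c})\bigr)\Bigr|\le\frac1{C\gamma}.
\]
The affine function $\zeta_b$ is a combination of $1$ and these $\lambda_{b'}$, with coefficients $O(\eta)$. Hence $|L_z\zeta|\lesssim(1+1/(C\gamma))\eta$, as required. \qed

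\section{Proofs of the Lower Bounds}\label{app:lower}

We use Le Cam's two-point argument. If two observed laws have $\chi^2$ divergence at most $1/(2N)$, their $N$-fold products have divergence at most $e^{1/2}-1<1$, and total variation distance at most $1/2$. Every estimator then has expected error at least $|\Delta-\Delta'|/4$ under one of them.

\subsection{A Line of Product Laws}

Let $t_a=(1-2\gamma)\mathbf 1/M+2\gamma e_a$, and define
\[
t(s)=\tfrac{1+s}2\,t_1+\tfrac{1-s}2\,t_2,\qquad\Pi_s=t(s)^{\otimes C}.
\]
Thus $t(1)=t_1$, $t(-1)=t_2$ and $\dot t=\gamma(e_1-e_2)$. We use matrices with rows $t(1+\delta),t(-1+\delta),t_3,\dots,t_M$, where $0\le\delta\le1/M$. Their entries are at least $1/(4M)$. Their least singular value and their diagonal margins are at least $2\gamma-2\delta\gamma\ge\gamma$, and their diameter is at most $3\gamma$. A model built from them is therefore regular if all $h_{a,z}$ are within a factor $2$ of $1/(M|\cZ|)$.

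Let $\nu$ be a linear combination of values and derivatives at finitely many points. Applying $\nu$ to $s\mapsto\Pi_s(x)$ defines a signed measure $\Pi[\nu]$. Its mass $m(\nu)$ is the value of $\nu$ on the constant function $1$.

For a monic polynomial $W$ of degree $D+1$ with real roots, the \emph{divided difference} at these roots has order $D$. It equals $\nu=\sum_\xi\nu_\xi$, where $\xi$ runs over the distinct roots and
\begin{equation}\label{eq:res}
\nu_\xi(\phi)=\Res_\xi\frac\phi W=\sum_j\frac{\phi^{(j)}(\xi)}{j!}\,\Res_\xi\frac{(s-\xi)^j}{W(s)}.
\end{equation}
Only values of $j$ below the multiplicity of $\xi$ contribute.

\begin{lemma}\label{lem:line}
\begin{enumerate}
\item[(i)] At $s=\pm1+\delta$, the ratio $\partial_s^j\Pi_s/\Pi_s$ has order $j$ and modulus at most $(4MC\gamma)^j$.
\item[(ii)] Let $\nu$ be a divided difference of order $D\ge1$ with nodes in $[-2,2]$. Then $m(\nu)=0$, and $\Pi[\nu]=0$ if $C<D$. If $C\gamma^2\le1$, then $\sum_x\Pi[\nu](x)^2/\Pi_1(x)\lesssim(C\gamma^2)^D$.
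\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the product rule. For (ii), $\nu$ annihilates polynomials of degree below $D$, and $\Pi_s(x)$ has degree at most $C$ in $s$. Put $\tau=\sum_i\dot t_i^2/t_1(i)\le4M\gamma^2$. Then
\[
\sum_x\frac{\Pi_s(x)\Pi_{s'}(x)}{\Pi_1(x)}=\bigl(1+\tau(s-1)(s'-1)\bigr)^C.
\]
Applying $\nu$ in both variables shows that the sum in (ii) equals $\sum_{j\ge D}\binom Cj\tau^j\,\nu((s-1)^j)^2$. By the mean value theorem for divided differences, $|\nu((s-1)^j)|\le\binom jD3^{j-D}\le4^j$. The sum is thus at most $e^{64M}(C\gamma^2)^D$.
\end{proof}

\subsection{The Local Construction}\label{app:localpair}

Let $\nu$ be the divided difference for
\[
W(s)=\bigl[(s^2-1)((s-\delta)^2-1)\bigr]^{r+1},
\]
with $\delta>0$ small. It has order $4r+3$. Substituting $s=\pm1+\delta u$ gives $W=[4\delta^2u(u-1)]^{r+1}(1+O(\delta))$, uniformly for complex $|u|\le2$. Integrate over circles of radius $1/2$ around $u_0\in\{0,1\}$. For $\xi=\pm1+\delta u_0$ and $j\le r$, this gives
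\begin{equation}\label{eq:asym}
\Res_\xi\frac{(s-\xi)^j}{W}=\frac{\delta^{j-2r-1}}{4^{r+1}}\left(\Res_{u_0}\frac{(u-u_0)^j}{(u(u-1))^{r+1}}+O(\delta)\right).
\end{equation}
For $j=0$, the residue on the right is $(-1)^{r+1}\binom{2r}r$ at $u_0=0$, and the negative of this at $u_0=1$.

Choose $\kappa$ so that $\kappa\,(m(\nu_1)+m(\nu_{-1}))=2/M$. Then $|\kappa|\asymp\delta^{2r+1}$. Define
\[
R_1=\kappa\Pi[\nu_1],\quad R_2=\kappa\Pi[\nu_{-1}],\quad R'_1=-\kappa\Pi[\nu_{1+\delta}],\quad R'_2=-\kappa\Pi[\nu_{-1+\delta}],
\]
and $R_a=R'_a=t_a^{\otimes C}/M$ for $a\ge3$. By \eqref{eq:res}, \eqref{eq:asym} and Lemma~\ref{lem:line}(i), each of these measures has a density of order $r$ with respect to its own product law. That density is
\[
\frac1M\Bigl(1+O(\delta)+O\Bigl(\sum_{j=1}^r(\delta C\gamma)^j\Bigr)\Bigr).
\]
It is as close to $1/M$ as we wish when $\delta^{2r+1}$ is at most a small constant times $\epsilon_0$. Moreover,
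\begin{equation}\label{eq:diff}
\sum_aR_a-\sum_aR'_a=\kappa\,\Pi[\nu],
\end{equation}
so both sums have mass one. The mass of $R_1-R'_1$ is $\frac\kappa{2\pi i}\oint_{|s-1|=1}ds/W(s)$. As $\delta\to0$, the factor multiplying $\kappa$ tends to $\Res_1(s^2-1)^{-(2r+2)}$. This is a Taylor coefficient of $(s+1)^{-(2r+2)}$ at $1$, so it is nonzero. The mass of $R_1-R'_1$ therefore has modulus $\asymp\delta^{2r+1}$, and the mass of $R_2-R'_2$ is its negative.

The first model has $Q_{a,z}=R_a/|\cZ|$ in every stratum. The second uses $R'_a/|\cZ|$ in stratum $z_1$ instead. Both are regular and satisfy $\Loc(r)$. By Lemma~\ref{lem:gap}, their disparities are $0$ and $\gtrsim\delta^{2r+1}$.

If $C\le4r+2$, then \eqref{eq:diff} vanishes and the observed laws agree. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:rate}}

Suppose first that $C\gamma^2>1$, so that $\Gamma\asymp1$. Take $Q_{a,z}=w(a,z)\,t_a^{\otimes C}$, with $w$ either uniform or perturbed by $\epsilon$ as in Lemma~\ref{lem:gap}. These models satisfy both requirements. Their divergence is $O(\epsilon^2)$, even if $A$ is revealed, so $\mathfrak R\gtrsim1/\sqrt N$.

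From now on $C\gamma^2\le1$, so $\rho^{-2}\asymp C\gamma^2$. In each pair below, the first model has $Q_z\gtrsim\Pi_1$ in every stratum. Lemma~\ref{lem:line}(ii) therefore bounds the divergence.

\para{$\Loc(r)$.}
By \eqref{eq:diff}, the pair in Appendix~\ref{app:localpair} has $\chi^2\lesssim\delta^{2(2r+1)}\rho^{-2(4r+3)}$. Take $\delta^{2r+1}$ to be a small constant times $\min\{\epsilon_0,\rho^{4r+3}/\sqrt N\}$.

\para{$\Glo(r)$, $r\ge1$.}
Let $\nu=\nu_1+\nu_{-1}$ be the divided difference for $W=(s^2-1)^{r+1}$. It has order $2r+1$, and $m(\nu_1)=-m(\nu_{-1})\ne0$. The first model is $Q_{a,z}=t_a^{\otimes C}/(M|\cZ|)$. For the second, add $\epsilon\Pi[\nu_1]$ to $Q_{1,z_1}$ and $\epsilon\Pi[\nu_{-1}]$ to $Q_{2,z_1}$, and subtract the same measures at $z_2$.

The sums over $z$ are unchanged, so the proxies remain i.i.d.\ given $A$. The densities change by functions of order $r$ and size $O(\epsilon(1+C\gamma)^r)$. The disparities are $0$ and $\gtrsim\epsilon$, and $\chi^2\lesssim\epsilon^2\rho^{-2(2r+1)}$. Take $\epsilon$ to be a small constant times $\min\{\epsilon_0,\rho^{2r+1}/\sqrt N\}$. This proves the claim for $r\ge2$, and for $r=1$ when $C\gamma\ge1$.

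\para{$\Glo(1)$ with $C\gamma<1$.}
Take $R_a$ and $R'_a$ from Appendix~\ref{app:localpair} with order $0$, so that each is a multiple of a product law. Let $\mathcal I\phi$ be the cubic Hermite interpolant of $\phi$ at the two double roots of $W=((s-\delta)^2-1)^2$. Define
\[
\mu(\phi)=\phi'(1),\qquad\bar\mu(\phi)=(\mathcal I\phi)'(1).
\]
Write $\bar\mu=\bar\mu_++\bar\mu_-$, where $\bar\mu_\pm$ uses the value and first derivative at $\pm1+\delta$. The coefficients of the derivatives are $O(1)$. The Hermite basis polynomials for the values are $\frac12\pm\bigl(\frac34(s-\delta)-\frac14(s-\delta)^3\bigr)$. Hence
\[
m(\bar\mu_\pm)=\pm\tfrac34(2\delta-\delta^2),\qquad m(\mu)=0.
\]

Let $\theta=\alpha/(C\gamma)$ for a small constant $\alpha>0$, and let $\delta\le C\gamma$ be small.
\begin{itemize}
\item The first model starts from $Q_{a,z}=R_a/|\cZ|$. Add $\theta\Pi[\mu]$ to $Q_{1,z_1}$, and subtract it from $Q_{1,z_2}$.
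\item The second starts from $Q_{a,z}=R'_a/|\cZ|$. Add $\theta\Pi[\bar\mu_+]$ to $Q_{1,z_1}$ and $\theta\Pi[\bar\mu_-]$ to $Q_{2,z_1}$, and subtract the same measures at $z_2$.
\end{itemize}
The densities change by functions of order $1$ and size $O(\theta\delta+\theta C\gamma)=O(\alpha)$. Both models are therefore regular and satisfy $\Glo(1)$. By Lemma~\ref{lem:gap}, their disparities are $0$ and $\gtrsim\theta\delta$.

The interpolation remainder is $\phi(s)-\mathcal I\phi(s)=W(s)\,\phi[\text{roots of }W,s]$, where brackets denote a divided difference. Differentiating at $s=1$ writes $\mu-\bar\mu$ as a combination of divided differences of orders $4$ and $5$. Its coefficients $W'(1)$ and $W(1)$ are $O(\delta)$. Together with \eqref{eq:diff}, this gives
\[
\chi^2\lesssim\delta^2(C\gamma^2)^3+\theta^2\delta^2(C\gamma^2)^4\lesssim\delta^2\rho^{-6},
\]
because $\theta^2C\gamma^2=\alpha^2/C$. Take $\delta$ to be a small constant times $\min\{C\gamma,\rho^3/\sqrt N\}$. Then $\mathfrak R\gtrsim\theta\delta\gtrsim\min\{1,\rho^3/(C\gamma\sqrt N)\}$, which is the remaining claim. \qed

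\end{document}
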